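\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,braket}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\tr}{\operatorname{tr}}

\title[Subquadratic $T$-count oracles for QUBO]{Oracles of Truly Subquadratic $T$-count for Quadratic Binary Optimization Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the non-Clifford cost of oracles for Quadratic Unconstrained Binary Optimization (QUBO). For a general dense problem on $n$ variables, all previous designs known to us use at least $n^{2-o(1)}$ $T$ gates. We prove that there are absolute constants $c,C>0$ such that, for every real quadratic polynomial $h$, the unitary $\ket{x}\mapsto e^{ih(x)}\ket{x}$ is implemented with error $\epsilon$ by a Clifford$+T$ circuit with clean ancillas and at most $Cn^{2-c}\log^C(1/\epsilon)$ $T$ gates. At polylogarithmic word length, the same exponent holds for QUBO encoders, for marker oracles, and for multiplication by any fixed integer matrix. The bound is for a single call on an arbitrary input state, and no QRAM is used. The Clifford gates, of which there are polynomially many, are not counted, and our $c$ is extremely small.

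One ingredient has explicit exponents. For every fixed $\delta>0$, a quadratic phase with $m$ terms of total absolute weight $\lambda$ is implemented by a classically randomized circuit with $\Ot(m^\delta(n+\lambda+\sqrt m))$ $T$ gates. In that model, a Sherrington--Kirkpatrick QAOA layer costs $\Ot(n^{3/2+\delta})$ $T$ gates. A marker for any QUBO problem costs $\Ot(n^{1+\delta})$, if it need only be correct on values that are a fixed fraction of a standard deviation away from the threshold.
\end{abstract}

\maketitle

\section{Introduction}

In \cite{gilliam}, Gilliam, Woerner, and Gonciulea constructed an oracle that writes the value of a quadratic polynomial in $n$ bits into a quantum register, using the Fourier adder of Draper \cite{draper}. This oracle, or the corresponding phase gate, is the problem-dependent step of Grover Adaptive Search, of QAOA, and of product formulas for Ising models. On a fault-tolerant computer its cost is usually measured in non-Clifford gates. Nagy et al.\ \cite{nagy} lowered that cost by a factor of about two and showed how to trade depth for ancillas. Sanders et al.\ \cite{sanders} gave designs based on adders. All of these circuits spend non-Clifford gates on each term of the polynomial, so their cost on dense problems is quadratic in $n$. Table lookups \cite{lks} save logarithmic factors. Polynomial savings are known for structured coefficients, such as those of integer multiplication \cite{kmy} or of power-law interactions \cite{lstt}. To our knowledge, none was known for general coefficients.

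A general instance has about $n^2/2$ unrelated coefficients, and counting shows that $\Omega(n^2/\log n)$ gates are needed in total. One may hope to store the coefficients in Clifford gates, since CNOT gates alone can multiply by any matrix over $\F_2$. The obstacle is that a QUBO oracle has to add its terms over the integers, and carries are not linear over $\F_2$.

This paper shows that the obstacle can be overcome. We prove in Theorem~\ref{thm:main} that every quadratic phase on $n$ qubits has a Clifford$+T$ circuit, with clean ancillas and error $\epsilon$, of $T$-count at most
\[
Cn^{2-c}\log^C(1/\epsilon),
\]
where $c,C>0$ are absolute constants. The encoder and the marker of \cite{gilliam,nagy} follow, with factors polynomial in the word length. The result is asymptotic: $c$ is extremely small, and the Clifford count is polynomial but larger than in earlier designs.

The proof has three parts. First, we show that \emph{weak} couplings are cheap. With classical randomness, the $T$-count is governed by the sum of the absolute values of the angles and by the square root of their number. Second, we factor a dense matrix, approximately, into a few larger but sparser matrices without increasing the operator norm. Third, we use Gaussian ancillas to turn this factorization into a sequence of quadratic phases. These have more than $n^2$ terms, but their total weight is polynomially less than $n^2$.

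Several ideas come from earlier work. The lookup in the first part uses the induced matchings of Ruzsa and Szemer\'edi \cite{rs}, built from Behrend sets \cite{behrend}. Such matchings are a known way to avoid interference on a shared channel \cite{ams}. Our averaging of phases combines the conversion between phases and amplitudes in \cite{gaw} with the truncated Taylor series of \cite{bccks}. The second part is inspired by OpenAI's solution of the unitary synthesis problem \cite{openai} and its refinement by Berry et al.\ \cite{brsl}. From them we take the idea of reducing the dimension with random diagonal phases whose Fourier modes record the visited indices. Their circuits call an oracle whose cost is not counted, and we need control of the intermediate dimensions, so we prove a different version from scratch. The third part produces a phase as a commutator of displacements, as in the M\o lmer--S\o rensen gate \cite{ms}.

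\subsection*{Organization of the paper:}
Section~\ref{sec:prelim} fixes the circuit model. Section~\ref{sec:weak} treats weak couplings, and Section~\ref{sec:factor} proves the factorization. The two are combined in Section~\ref{sec:main}. Section~\ref{sec:compare} compares our bounds with earlier ones.

\section{QUBO oracles and $T$-count}
\label{sec:prelim}

For $h:\{0,1\}^n\to\R$, the \emph{phase oracle} $e^{ih}$ maps $\ket x$ to $e^{ih(x)}\ket x$. For $f:\{0,1\}^n\to\Z$, the \emph{encoder} with $d$ bits is
\[
U_{f,d}\ket x\ket y=\ket x\ket{y+f(x)\bmod 2^d}.
\]
A \emph{marker} applies a prescribed phase to those $x$ for which $f(x)$ exceeds a given threshold.

Our circuits consist of Clifford and $T$ gates and contain no measurements. A circuit $\mathcal C$ \emph{implements $U$ with error $\epsilon$} if
\begin{equation}\label{eq:error}
\big\|\mathcal C(\ket\psi\ket0)-(U\ket\psi)\ket0\big\|\leqslant\epsilon
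\end{equation}
for every state $\ket\psi$, possibly entangled with other registers. Throughout, $0<\epsilon<1/2$. A \emph{random circuit} is a classical probability distribution on circuits, as in \cite{campbell,gkz}. It has error $\epsilon$ if, for every $\ket\psi$, the root mean square of the left side of \eqref{eq:error} is at most $\epsilon$. Its $T$-count is the maximum over its support. In both models errors add under composition, and the error of each step only needs to be bounded on the state that the ideal circuit has at that step.

A circuit \emph{only reads} a register if it commutes with the projections onto the basis states of that register. If the target unitary does too, then the squared error on $\sum_x\psi_x\ket x$ is the average, with weights $|\psi_x|^2$, of the squared errors on the states $\ket x$.

We write $[D]=\{0,\dots,D-1\}$. A \emph{contraction} is a matrix of operator norm at most $1$. The notation $\Ot$ hides powers of the logarithms of the size parameters and of $1/\epsilon$. Implied constants, and these powers, may depend on parameters that are declared fixed.

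We use three standard facts.
\begin{enumerate}
\item A Boolean circuit with $t$ AND gates and any number of XOR and NOT gates can be computed and uncomputed exactly with $O(t)$ $T$ gates.
\item A gate on $O(1)$ qubits can be implemented with error $\epsilon$ using $\Ot(1)$ $T$ gates. We apply such approximations to ancillas only, copying control bits first, so that they preserve the property of only reading a register.
\item Given an array of $p$ bits and a list of $q$ indices, a Boolean circuit of size $\Ot(p+q)$ outputs the $q$ indexed bits. It sorts the entries together with the requests, copies values along runs, and sorts back; cf.\ \cite{beals}. The same method computes the indicator vector of the list. We call both operations \emph{routing}.
\end{enumerate}
We also need oblivious amplitude amplification in the following form.

\begin{lemma}\label{lem:oaa}
Let $\nu\geqslant3$ be odd and $\eta\leqslant1/2$. Suppose that $\sin(\frac{\pi}{2\nu})X$ is a submatrix of a unitary $U$, and that all singular values of $X$ lie in $[1-\eta,1+\eta]$. Then a product of $\nu$ factors $U^{\pm1}$, interleaved with diagonal sign matrices that depend only on the position of the submatrix, has in that position a matrix within $5\eta$ of $X$.
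\end{lemma}

\begin{proof}
Alternate $U$ and $U^{-1}$ with the reflections in the selected rows and columns. Up to a fixed sign, this preserves the singular vectors of the submatrix and sends each singular value $\sin\alpha$ to $\sin\nu\alpha$; see \cite{bccks,gslw}. Here $\sin\alpha\leqslant3/4$, and $\arcsin$ is $2$-Lipschitz on $[0,3/4]$. Hence $|\nu\alpha-\pi/2|\leqslant\pi\eta$, and the claim follows.
\end{proof}

\section{Phase oracles for weak couplings}
\label{sec:weak}

Many small rotations can be replaced by a few larger ones, chosen in superposition. The expensive step is looking up which terms were chosen. We arrange the choices in a tree, so that the addresses of different lookups are correlated and a single matrix product over $\F_2$ answers all of them.

\subsection{Correlated table lookups}

Consider the $D$-ary tree of depth $k$. Its nodes are the strings $(t_1,\dots,t_j)\in[D]^j$ with $0\leqslant j\leqslant k$. Suppose that each internal node holds an \emph{address} $a(t_1,\dots,t_j)\in[D]$. A \emph{slot} is a string $(a_1,t_1,\dots,a_k,t_k)\in[D]^{2k}$, and the leaf $t\in[D]^k$ selects the slot
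\[
\omega(t)=\big(a(\emptyset),t_1,a(t_1),t_2,\dots,a(t_1,\dots,t_{k-1}),t_k\big).
\]

\begin{lemma}\label{lem:lookup}
Fix $k$. For every table $\Phi:[D]^{2k}\to\F_2$, a Boolean circuit with $\Ot(D^{k+1/2})$ AND gates computes all $D^k$ bits $\Phi(\omega(t))$ from the addresses.
\end{lemma}

\begin{proof}
By Behrend's theorem \cite{behrend}, there are distinct nonnegative integers $s_0,\dots,s_{D-1}\leqslant D2^{O(\sqrt{\log D})}$ with no nontrivial three-term arithmetic progression. Give the slot $\omega=(a_1,t_1,\dots,a_k,t_k)$ the row and the column
\[
\alpha(\omega)=(a_j+s_{t_j})_{j=1}^k,\qquad \beta(\omega)=(a_j+2s_{t_j})_{j=1}^k.
\]
Both lie in $[v]^k$, where $v=O(D2^{O(\sqrt{\log D})})$, so that $v^k=O(D^{k+1/2})$. The pair $(\alpha(\omega),\beta(\omega))$ determines $\omega$. Let $A$ be the $v^k\times v^k$ matrix over $\F_2$ with entry $\Phi(\omega)$ at this pair and zeros elsewhere.

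Suppose that a slot $\omega''=(a_1'',t_1'',\dots,a_k'',t_k'')$ lies in the row of $\omega(t)$ and in the column of $\omega(t')$. We claim that $t=t'$ and $\omega''=\omega(t)$. Assume inductively that $t$ and $t'$ agree before position $j$. Then they use the same address $a$ at position $j$, so
\[
a_j''+s_{t_j''}=a+s_{t_j},\qquad a_j''+2s_{t_j''}=a+2s_{t_j'}.
\]
Subtracting gives $s_{t_j}+s_{t_j''}=2s_{t_j'}$. Hence $t_j=t_j'=t_j''$ and $a_j''=a$, which proves the claim.

Let $w$ be the indicator vector of the set of columns $\beta(\omega(t))$. By the claim, the entry of $Aw$ in row $\alpha(\omega(t))$ equals $\Phi(\omega(t))$. Forming $w$ and reading these entries are routing operations. Multiplication by $A$ uses only XOR gates.
\end{proof}

\subsection{Averaging phases}

Let $D$ be a power of two and let $H_0,\dots,H_{D-1}$ be real. A \emph{call} is the gate
\[
\ket a\ket{\sigma'}\mapsto e^{i\sigma'H_a}\ket a\ket{\sigma'}
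\]
on an address register $a\in[D]$ and a sign register $\sigma'\in\{0,\pm1\}$.

\begin{lemma}\label{lem:average}
For $0<\eta<1/2$ there is a circuit, independent of the $H_a$, with $R=O(\log^4(1/\eta))$ calls and $\operatorname{polylog}(D/\eta)$ other gates, that has the following property. It only reads an input $\sigma\in\{0,\pm1\}$. If $|H_a-H_0|\leqslant1$ for all $a$, then it implements the phase $\exp(i\sigma\E_aH_a)$ with error $\eta$, where $a$ is uniform on $[D]$.
\end{lemma}

\begin{proof}
One call produces $e^{i\sigma H_0}$. It remains to produce $\exp(i\E_a\varphi_a)$, where $\varphi_a=\sigma(H_a-H_0)\in[-1,1]$. For an integer $J\geqslant1$, the mean of $\sin^{2J}(t/2)$ over a period is $b_J=4^{-J}\binom{2J}{J}\geqslant1/(2J+1)$. Therefore
\[
p(\varphi)=\int_0^\varphi\big(1-b_J^{-1}\sin^{2J}(t/2)\big)\,dt=\sum_{0<|j|\leqslant J}c_je^{ij\varphi}
\]
is an odd trigonometric polynomial. The Fourier coefficients of a nonnegative function are bounded by its mean, so $|c_j|\leqslant1/|j|$. On $[-1,1]$ we have $|p(\varphi)-\varphi|\leqslant(2J+1)4^{-J}$. Hence
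\begin{equation}\label{eq:taylor}
\sum_{r=0}^J\frac{i^r}{r!}\Big(\E_a\sum_jc_je^{ij\varphi_a}\Big)^r=\exp(i\E_a\varphi_a)+O(2^{-J}).
\end{equation}
The left side is a linear combination of the phases $\exp(i\sum_{u\leqslant r}j_u\varphi_{a_u})$. Its total absolute weight is $W=\sum_{r\leqslant J}\|c\|_1^r/r!\leqslant e^2J^2$.

Prepare a product state in which $r$ has probability proportional to $\|c\|_1^r/r!$, each of $j_1,\dots,j_J$ has probability proportional to $|c_j|$, and $a_1,\dots,a_J$ are uniform. Apply the selected phase with $2J^2$ calls, using sign zero for the calls that are not needed. Multiply by the phase of the coefficient and undo the preparation. The amplitude of the zero state is now \eqref{eq:taylor} divided by $W$.

Rotating one more qubit replaces $1/W$ by $\sin(\pi/2\nu)$ for an odd $\nu=O(J^2)$, $\nu\geqslant3$. The inverse of a call is a call with the opposite sign. So Lemma~\ref{lem:oaa} gives a circuit with $O(J^4)$ calls whose amplitude on the zero state is $\exp(i\E_a\varphi_a)+O(2^{-J})$. Its error is $O(2^{-J/2})$. Take $J=O(\log(1/\eta))$ and approximate the other gates accurately enough.
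\end{proof}

\subsection{The oracle}

\begin{theorem}\label{thm:weak}
Fix $\delta>0$. Let $h=\sum_{e=1}^m\theta_e\chi_e$, where each $\chi_e:\{0,1\}^n\to\{0,\pm1\}$ depends on at most three bits, and let $\lambda=\sum_e|\theta_e|$. Then a random circuit that only reads $x$ implements $e^{ih}$ with error $\epsilon$ and $T$-count
\[
\Ot\big(m^\delta(n+\lambda+\sqrt m)\big).
\]
\end{theorem}

\begin{proof}
Reduce the angles modulo $2\pi$ and absorb their signs into the $\chi_e$, so that $0\leqslant\theta_e\leqslant\pi$. Truncate their binary expansions after $O(\log(m/\epsilon))$ digits, and treat each digit separately. We may thus assume that $h=\theta\sum_{e=1}^m\chi_e$, with $0<\theta\leqslant2$ and $m\theta\leqslant\lambda$.

\emph{The random table.}
Let $k=\lceil1/(2\delta)\rceil$, and let $D\geqslant1$ be the largest power of two with $D^k\leqslant\min(2/\theta,\sqrt m)$. Put $\Lambda=\lceil m/D^{2k}\rceil$. Then
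\begin{equation}\label{eq:leaves}
D\leqslant m^\delta,\qquad \Lambda D^k\leqslant 2m/D^k=O(\lambda+\sqrt m).
\end{equation}
Take $\Lambda$ trees as in Lemma~\ref{lem:lookup}, indexed by $u\in[\Lambda]$. Pad the list of terms with zeros, and assign the terms to the $\Lambda D^{2k}$ slots by a uniformly random bijection. This is the only randomness in the circuit.

Let $\kappa$ be a large constant times $\sqrt{\log(m/\epsilon)}$, and let $\nu=\lceil4\kappa\sqrt D\rceil$. We implement $e^{ih/\nu}$ and repeat it $\nu$ times. For a prefix $\pi=(u,a_1,t_1,\dots,a_j,t_j)$, define
\[
h_\pi=\frac{\theta D^j}{\nu}\sum_{\text{slots }\omega\text{ extending }\pi}\chi_\omega,\qquad
H_{\pi,a}=\sum_{t\in[D]}h_{(\pi,a,t)}\quad(j<k).
\]
Then $h/\nu=\sum_uh_{(u)}$ and $h_\pi=\E_aH_{\pi,a}$, exactly.

Fix $x$. The number $H_{\pi,a}(x)$ is $\theta D^{j+1}/\nu$ times a sum of $D^{2(k-j)-1}$ values in $[-1,1]$, sampled without replacement. Its expectation does not depend on $a$. By Hoeffding's inequality \cite{hoeffding}, except with probability $2e^{-\kappa^2/2}$, it differs from this expectation by at most
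\[
\kappa\,\frac{\theta D^{j+1}}{\nu}\,D^{k-j-1/2}\leqslant\frac{2\kappa\sqrt D}{\nu}\leqslant\frac12.
\]
There are $O(m)$ pairs $(\pi,a)$. So, with probability at least $1-\epsilon^2/8$,
\begin{equation}\label{eq:good}
|H_{\pi,a}(x)-H_{\pi,0}(x)|\leqslant1\quad\text{for all $\pi$ and $a$}.
\end{equation}

\emph{The circuit.}
Each internal node has its own workspace for the circuit of Lemma~\ref{lem:average}, including an address register and a sign register. The position of a node and the address registers of its proper ancestors determine a prefix $\pi$. The task of the node is to apply $e^{i\sigma h_\pi(x)}$, where $\sigma$ is the sign register of its parent, and $\sigma=1$ at a root. An internal node does this by running Lemma~\ref{lem:average} for the numbers $H_{\pi,a}(x)$. To make a call, it lets its $D$ children perform their tasks side by side.

All nodes of a given depth run the same circuit, and we run them in lockstep. There are then $R^k$ moments at which leaves act, and at each of them all $\Lambda D^k$ leaves act together. At such a moment we do the following.
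\begin{enumerate}
\item Load the description of the term selected by each leaf. A description consists of three indices and a truth table, so each tree needs $O(\log(2n))$ uses of Lemma~\ref{lem:lookup}. That lemma holds for all values of the addresses, hence also in superposition.
\item Fetch the required bits of $x$ for all leaves by one routing operation, and evaluate the terms.
\item Apply $\exp(i\sigma\theta D^k\chi_\omega(x)/\nu)$ at each leaf, and uncompute the first two steps.
\end{enumerate}
This costs $\Ot(n+\Lambda D^{k+1/2})$ $T$ gates. The other gates of the internal nodes cost $\Ot(R^k\Lambda D^k)$ per repetition.

\emph{Error and cost.}
Suppose that \eqref{eq:good} holds for $x$. Replace the ideal tasks by their implementations, from the roots down. Each execution of a task adds error at most $\eta$, if the leaf rotations also have error $\eta$. There are at most $\nu\Lambda(k+1)(RD)^k$ executions. So some $\eta=(\epsilon/m)^{O(1)}$ makes the total error at most $\epsilon/2$. If \eqref{eq:good} fails, the error is at most $2$. The mean squared error on each $\ket x$ is therefore at most $\epsilon^2$. The circuit only reads $x$, so the same bound holds on every state.

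Since $k$ is fixed, $R^k=\Ot(1)$. Also $\nu=\Ot(\sqrt D)$. The $T$-count is thus $\Ot(D(n+\Lambda D^k))$, and \eqref{eq:leaves} completes the proof.
\end{proof}

\begin{corollary}\label{cor:weak}
Fix $\delta>0$. Random circuits of error $\epsilon$ achieve the following.
\begin{enumerate}
\item If $|J_{jk}|\leqslant1$ and $\gamma=O(1)$, then the Sherrington--Kirkpatrick layer $\exp(i\gamma n^{-1/2}\sum_{j<k}J_{jk}Z_jZ_k)$ has $T$-count $\Ot(n^{3/2+\delta})$.
\item Let $f$ be a real quadratic polynomial with standard deviation $\sigma_f>0$ on uniform inputs, and let $0<\gamma\leqslant1$. For every threshold $y$, there is a marker of $T$-count $\Ot(n^{1+\delta}/\gamma)$ that is valid on all states supported on $\{x:|f(x)-y|\geqslant\gamma\sigma_f\}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Use Theorem~\ref{thm:weak} with $\delta/2$. In (1) we have $m\leqslant n^2$ and $\lambda=O(n^{3/2})$. For (2), expand $f-\E f$ in parities of one or two bits. By Cauchy--Schwarz, the coefficients have total absolute value at most $n\sigma_f$. Phase estimation finds $f(x)$ to within $\gamma\sigma_f/2$ with probability at least $2/3$, using controlled evolutions under $f-\E f$ of total time $O(1/(\gamma\sigma_f))$. These form a phase with $\Ot(n^2)$ three-bit terms and $\lambda=O(n/\gamma)$. Take the median of $O(\log(1/\epsilon))$ estimates, compare it with $y$, apply the marking phase, and uncompute.
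\end{proof}

\section{Sparse factorization of dense matrices}
\label{sec:factor}

When the angles have constant size, $\lambda$ is of order $n^2$ and Theorem~\ref{thm:weak} gives nothing. The matrix factorization of this section will let us lower the total weight.

An \emph{$s$-block unitary} is a direct sum of unitaries of order at most $s$, multiplied on both sides by permutation matrices. Let $\cK_s(\ell,w)$ be the set of submatrices of products of at most $\ell$ $s$-block unitaries of order at most $w$. We call $\ell$ the \emph{length} and $w$ the \emph{width}. These sets consist of contractions, are closed under adjoints, and have the following properties.
\begin{enumerate}
\item[(a)] Under direct sums, the widths add and the length is the maximum of the lengths.
\item[(b)] Under products, both lengths and widths add. Indeed, let the two unitaries act on separate coordinates, and between them swap the selected outputs of the first with the selected inputs of the second.
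\item[(c)] A $p\times q$ contraction is a submatrix of a unitary of order $p+q$. Hence a direct sum of contractions with $p+q\leqslant s$ has length $1$, and its width is its total number of rows and columns. Zero rows and columns may be added.
\item[(d)] Lemma~\ref{lem:oaa} multiplies the length by $\nu$ and preserves the width.
\end{enumerate}

\subsection{Reducing the dimension}

Let $U$ be a unitary of order $N=kb$, and divide the coordinates into $k$ groups of size $b$. Let $2\leqslant G\leqslant L$ be integers, with $G\leqslant k$. Choose independent uniform $(L+1)$-th roots of unity $z_1,\dots,z_k$, and let $Z$ be the diagonal matrix equal to $z_j$ on group $j$. There are $K=(L+1)^k$ choices of $Z$. Put
\[
W_Z=ZU,\qquad B_Z=\frac1{\sqrt L}\sum_{t=0}^{L-1}W_Z^tZ,\qquad C_Z=\frac1{\sqrt L}\sum_{t=1}^{L}W_Z^{-t}.
\]
Let $B$ and $C$ be the $KN\times N$ matrices obtained by stacking the $B_Z/\sqrt K$ and the $C_Z/\sqrt K$, respectively, and let $W=\bigoplus_ZW_Z$.

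The distribution of $Z$ is invariant under multiplication by an $(L+1)$-th root of unity. This makes the cross terms in $\E B_Z^\dagger B_Z$ and $\E C_Z^\dagger C_Z$ vanish, so $B$ and $C$ are isometries. Moreover $B_ZU=W_Z^{L+1}C_Z$, and hence
\begin{equation}\label{eq:identity}
U=B^\dagger W^{L+1}C.
\end{equation}
We now shrink the blocks of the middle factor.

\begin{lemma}\label{lem:compress}
For every $0<\gamma<1$ there is $c_1=c_1(\gamma)\geqslant1$ with the following property. Suppose that $L$ is large enough in terms of $\gamma,G$, and that $k$ is large enough in terms of $\gamma,G,L$. Then there are matrices $S$ and $F$ such that:
\begin{enumerate}
\item $S$ has at most one nonzero entry in each row and column, and $\|S\|\leqslant\sqrt{2G}$;
\item $F$ is a direct sum of $K$ contractions of order at most $c_1N/G$;
\item the singular values of $SB$ and $SC$ are $1+O(\gamma)$, and $\|(SB)^\dagger F(SC)-U\|=O(\gamma)$.
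\end{enumerate}
The implied constants are absolute.
\end{lemma}

\begin{proof}
Let $P_Z$ be the spectral projection of $W_Z$ for the eigenvalues $e^{i\theta}$ with $|\theta|\leqslant1/G$. Summing the geometric series outside this arc gives
\[
\|(I-P_Z)B_Z\|\leqslant\pi G/\sqrt L,\qquad\|(I-P_Z)C_Z\|\leqslant\pi G/\sqrt L.
\]
The Fej\'er kernel
\[
\phi(e^{i\theta})=\frac1G\Big|\sum_{t=0}^{G-1}e^{it\theta}\Big|^2=\sum_{|t|<G}\Big(1-\frac{|t|}G\Big)e^{it\theta}
\]
is nonnegative, and it is at least $G/4$ on the arc. Thus $\operatorname{rank}P_Z\leqslant(4/G)\tr\phi(W_Z)$. The invariance used above gives $\E\tr\phi(W_Z)=N$.

Changing one $z_j$ changes $W_Z$ by at most $2b$ in trace norm. It therefore changes $\tr W_Z^t$ by at most $2|t|b$, and $\tr\phi(W_Z)$ by at most $2G^2b$. By the Efron--Stein inequality, the variance of $\tr\phi(W_Z)$ is at most $2G^4N^2/k$. So this trace exceeds $2N$ with probability at most $2G^4/k$. For those $Z$, redefine $P_Z=0$. Now every $P_Z$ has rank at most $8N/G$. Since $\|B_Z\|^2\leqslant L$, the projection $P=\bigoplus_ZP_Z$ satisfies
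\begin{equation}\label{eq:tail}
\|(I-P)B\|^2\leqslant\frac{\pi^2G^2}L+\frac{2G^4L}k\leqslant\frac{\gamma^2}{2G},
\end{equation}
by the choice of $L$ and $k$. The same bound holds for $C$.

We use the theorem of Batson, Spielman, and Srivastava \cite{bss}: if $v_i\in\R^r$ satisfy $\sum_iv_iv_i^T=I$, then there are weights $s_i\geqslant0$, of which $O(r/\gamma^2)$ are nonzero, with $\|\sum_is_iv_iv_i^T-I\|\leqslant\gamma$.

Partition the coordinates into $\lceil N/G\rceil$ sets of size at most $G$. Let $Y_Z\subset\R^N$ be spanned by their indicator vectors and by the real and imaginary parts of the range of $P_Z$. Then $\dim Y_Z\leqslant18N/G$. Apply the theorem to the projections $v_i$ of the basis vectors $e_i$ onto $Y_Z$. The indicator vectors ensure that $\|v_i\|^2\geqslant1/G$. Since $s_i\|v_i\|^2\leqslant1+\gamma$, we get $s_i\leqslant2G$. Let $S_Z$ have the rows $\sqrt{s_i}\,e_i^T$ with $s_i\ne0$, and let $S=\bigoplus_ZS_Z$. Then (1) holds, each $S_Z$ has at most $c_1N/G$ rows, and
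\begin{equation}\label{eq:embed}
\|PS^\dagger SP-P\|\leqslant\gamma.
\end{equation}

Set $F=SPW^{L+1}PS^\dagger/(1+\gamma)$. Then (2) follows from \eqref{eq:embed}. By \eqref{eq:tail}, we have $SB=SPB+O(\gamma)$ and $PB=B+O(\gamma)$. Together with \eqref{eq:embed}, these give
\[
(SB)^\dagger SB=I+O(\gamma),\qquad PS^\dagger SB=B+O(\gamma),
\]
and likewise for $C$. Now (3) follows from \eqref{eq:identity}.
\end{proof}

The outer factors in \eqref{eq:identity} reduce to much smaller unitaries.

\begin{lemma}\label{lem:encoder}
Let $r=\lceil(L+1)\log_2(k+1)\rceil$ and $s\geqslant2K$. Suppose that every unitary of order $2b$ is within $\eta$ of $\cK_s(\ell,w)$. Then $B/\sqrt L$ and $C/\sqrt L$ are within $r\eta$ of $\cK_s(r\ell+2,O_{k,L}(w+N))$.
\end{lemma}

\begin{proof}
Write $B_Z=\sum_\mu z^\mu\widehat B_\mu$, where $\mu$ ranges over exponent vectors of total degree at most $L$. These monomials are distinct characters. Thus $B=(\mathcal F\otimes I)\widehat B$, where $\mathcal F$ is the Fourier matrix of order $K$, and the stack $\widehat B$ of the coefficients, padded with zeros, is an isometry.

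Every term of $B_Z$ ends with a factor $Z$. So block column $j$ of $\widehat B_\mu$ vanishes unless $\mu_j\geqslant1$. Let $\widehat B^{(j)}$ be block column $j$ of $\widehat B$, restricted to those $\mu$. It is an isometry made of at most $k(k+1)^L\leqslant2^r$ blocks of size $b\times b$. Each $\mu$ occurs for at most $L$ values of $j$. Hence
\[
\widehat B/\sqrt L=\Gamma\bigoplus_{j=1}^k\widehat B^{(j)},
\]
where $\Gamma$ adds up the at most $L$ copies of each row and divides by $\sqrt L$. Both $\Gamma$ and $\mathcal F\otimes I$ have length $1$ by (c).

An isometry made of $2^r$ stacked $b\times b$ blocks is a product of $r$ direct sums of $2b\times b$ isometries. To see this, pair the blocks and take the polar decomposition $Q_iR_i$ of each pair. The $R_i$ stack to an isometry with half as many blocks, and we repeat until two blocks remain. Each $2b\times b$ isometry is a submatrix of a unitary of order $2b$. Replace these unitaries by their approximations, and use (a) and (b).

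The argument for $C$ is the same with $\bar z$ in place of $z$, since every term of $C_Z$ ends with $Z^\dagger$.
\end{proof}

\subsection{The factorization}

\begin{theorem}\label{thm:factor}
For every $0<\delta\leqslant1$ there is $C_0\geqslant1$ with the following property. Let $C_0\leqslant s\leqslant n$, and let $A$ be a real $n\times n$ contraction. Then there are real $M\times M$ contractions $V_1,\dots,V_\ell$, with
\[
\ell\leqslant C_0(n/s)^\delta,\qquad n\leqslant M\leqslant C_0n(n/s)^{C_0},
\]
such that the upper left $n\times n$ corner of $V_\ell\cdots V_1$ is within $1/4$ of $A$. Each $V_j$ has at most $2s$ nonzero entries per row, and all entries lie in $2^{-\beta}\Z$ for an integer $\beta=O(\log n)$.
\end{theorem}

\begin{proof}
We choose constants in the order $\gamma,G,L,k,\eta,J$, and take $s$ larger than a constant depending on all of them. We construct bounds $\ell(N),w(N)$, for real $N$, such that every unitary of order at most $N$ is within $\eta$ of $\cK_s(\ell(N),w(N))$. For $N\leqslant s$, length $1$ and width $s$ suffice. Let $N>s$. Pad the given unitary with an identity, to obtain $U$ of order divisible by $k$ and between $N$ and $2N$.

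\emph{A rough approximation.}
Take $S$ and $F$ from Lemma~\ref{lem:compress}. Let $\nu\geqslant3$ be the least odd integer with $\sin(\pi/2\nu)\leqslant(2GL)^{-1/2}$. The matrix $\sqrt L\sin(\pi/2\nu)S$ is a contraction of length $1$. By Lemma~\ref{lem:encoder}, $\sin(\pi/2\nu)SB$ is within $r\eta$ of a matrix of length $r\ell(4N/k)+3$. Choose $\eta\leqslant\gamma\sin(\pi/2\nu)/r$. Then Lemma~\ref{lem:oaa} gives a matrix within $O(\gamma)$ of $SB$, with $\nu$ times this length. The same applies to $SC$.

The blocks of $F$ are submatrices of unitaries of order at most $4c_1N/G$, which we approximate inductively. Take for $\gamma\leqslant1/8$ a small enough absolute constant. Then $U$ is within $1/2$ of a matrix of length
\[
\ell'=\ell(4c_1N/G)+2\nu\big(r\ell(4N/k)+3\big).
\]

\emph{Restoring the accuracy.}
The rough approximation applies to every unitary of the same order as $U$. Every square contraction is the mean of two unitaries, so it is within $1/2$ of the mean of two matrices of length $\ell'$. Apply this to $U$, then to twice the residual, and so on, $J$ times. We obtain matrices $X_1,\dots,X_{2J}$ of length $\ell'$ and weights $p_i\geqslant0$ with
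\[
\sum_ip_i\leqslant1,\qquad\Big\|U/2-\sum_ip_iX_i\Big\|\leqslant2^{-J-1}.
\]
This sum is $\bigoplus_iX_i$ multiplied by the block row and the block column with entries $\sqrt{p_i}I$. It therefore has length $\ell'+2$. Lemma~\ref{lem:oaa} with three factors now gives a matrix of length $3(\ell'+2)$ within $6\cdot2^{-J}$ of $U$. Choose $J$ so that this is at most $\eta$.

\emph{Solving the recursion.}
Since $L$ and $\nu$ depend only on $G$, the resulting length is at most
\[
3\,\ell(4c_1N/G)+h(G)\log_2k\cdot\ell(4N/k)
\]
for some function $h\geqslant1$. Choose $G$ with $3(4c_1/G)^\delta\leqslant1/2$. Then choose $k\geqslant G$ large enough for Lemma~\ref{lem:compress} and so that $h(G)(4/k)^\delta\log_2k\leqslant1/2$. Both smaller orders lie between $s/k$ and $N/2$. By induction on $\lceil\log_2(N/s)\rceil$, we may take $\ell(N)=(kN/s)^\delta$ for all $N\geqslant s/k$.

The resulting width is at most $H(w(N/2)+N)$ for a constant $H\geqslant1$. So we may take $w(N)=s(3H)^{\lceil\log_2(N/s)\rceil}$ for $N\geqslant s$.

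\emph{Real dyadic factors.}
By (c), $A$ is a submatrix of a unitary of order $2n$. It is therefore within $1/8$ of some $X\in\cK_s(\ell(2n),w(2n))$, and hence within $1/8$ of $\operatorname{Re}X$. Replace each complex entry of the block unitaries by the corresponding real $2\times2$ matrix. This gives $\ell\leqslant\ell(2n)$ orthogonal matrices of order $M\leqslant2w(2n)$, with at most $2s$ nonzero entries per row. After permutations, $\operatorname{Re}X$ is the upper left corner of their product.

Multiply each factor by $1-1/(32\ell)$ and round its nonzero entries to $2^{-\beta}\Z$, where $M2^{-\beta}\leqslant1/(32\ell)$. The results are contractions, and the product moves by at most $1/16$.
\end{proof}

\section{Subquadratic oracles for QUBO}
\label{sec:main}

\subsection{Using ancillas to compose the factors:}

In this subsection the inputs are $x,y\in\{\pm1\}^n$. A circuit implements a phase \emph{on average} with error $\epsilon$ if it only reads $x$ and $y$, and \eqref{eq:error} holds for their uniform superposition.

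We use registers with values in $\Z_N$, where $N$ is a power of two. The label $Q$ of a computational basis state is its \emph{position}. The label $P$ of the Fourier basis state $N^{-1/2}\sum_Qe^{2\pi iPQ/N}\ket Q$ is its \emph{momentum}. Both are represented in $[-N/2,N/2)$. For $1\leqslant\sigma\leqslant N$, the Gaussian state of width $\sigma$ is proportional to
\[
\sum_{Q\in\Z}e^{-\pi Q^2/\sigma^2}\ket{Q\bmod N}.
\]
By Poisson summation, in the momentum basis it is the Gaussian state of width $N/\sigma$. Its position and its momentum are thus symmetrically distributed. For $\kappa\geqslant1$, each of $|Q|/\sigma$ and $\sigma|P|/N$ exceeds $\kappa$ with probability $O(e^{-\kappa^2})$. When $N/\sigma$ exceeds a large multiple of $\log(1/\epsilon)$, as it will below, the state can be prepared with error $\epsilon$ by $\operatorname{poly}(\log N,\log(1/\epsilon))$ gates \cite{gr,kw}.

\begin{lemma}\label{lem:chain}
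There is an absolute constant $a\geqslant1$ such that the following holds for every fixed $\delta>0$. Let $n\leqslant M\leqslant n^2$ and $\ell\leqslant n$. Let $V_1,\dots,V_\ell$ be real $M\times M$ contractions with at most $s\leqslant M$ nonzero entries per row, all in $2^{-\beta}\Z$, where $\beta=O(\log n)$. Let $A$ be the upper left $n\times n$ corner of $V_\ell\cdots V_1$, and let $\tau\leqslant n$ be an integer power of $4$. Then the phase $\exp(2\pi i\tau y^TAx)$ can be implemented on average with error $\epsilon$ and $T$-count
\[
\Ot\big(n^\delta\ell^a\sqrt s\,(M+\tau n)\big).
\]
\end{lemma}

\begin{proof}
If $\tau\leqslant\epsilon/(2\pi n)$, the identity circuit suffices, so assume otherwise. Let $E$ be an integer equal to a large constant times $\log(n/\epsilon)$, up to rounding, and put
\[
N=2^{2E+\beta\ell},\qquad\sigma_j=2^{E+\beta j}\quad(0\leqslant j\leqslant\ell),\qquad u=2^E\sqrt\tau\in\Z.
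\]
For each $j=0,\dots,\ell$, prepare a layer of $M$ registers, each in the Gaussian state of width $\sigma_j$. Let $Q_j$ and $P_j$ be the position and momentum vectors of layer $j$. Pad $x$ and $y$ with zeros.

\emph{The ideal circuit.}
Define the following gates, with arithmetic modulo $N$:
\begin{align*}
G_j&:\ Q_j\mapsto Q_j+2^\beta V_jQ_{j-1}\qquad(1\leqslant j\leqslant\ell),\\
X&:\ Q_0\mapsto Q_0+ux,\\
Y&:\ \text{multiplication by }\exp(2\pi iu\,y^TQ_\ell/N).
\end{align*}
Let $G=G_\ell\cdots G_1$. The gate $G^{-1}YG$ is a phase that is linear in the positions, and $X$ is a translation. Consequently
\begin{equation}\label{eq:commutator}
X^{-1}(G^{-1}YG)X(G^{-1}Y^{-1}G)=\exp\big(2\pi iu^22^{\beta\ell}y^TAx/N\big)=\exp(2\pi i\tau y^TAx).
\end{equation}
This identity is exact, and the right side acts trivially on the ancillas. We run the left side and then undo the Gaussian preparations.

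Use the scaled variables $q_j=Q_j/\sigma_j$ and $p_j=\sigma_jP_j/N$. After a Fourier transform on layer $j$, the gate $G_j^{\pm1}$ becomes the diagonal phase
\begin{equation}\label{eq:shear}
\exp(\mp2\pi i\,p_j^TV_jq_{j-1}).
\end{equation}
The Fourier transforms, the Gaussian preparations, and the gates $X^{\pm1},Y^{\pm1}$ cost $\Ot(\ell^{O(1)}M)$ in total, with an absolute exponent of $\ell$. It remains to implement the $4\ell$ phases \eqref{eq:shear}.

\emph{The size of the variables.}
Each gate of the ideal circuit permutes the position basis up to phases, and also permutes the momentum basis up to phases. We can therefore track the two distributions separately. Let $\xi$ and $\zeta$ be the initial scaled positions and momenta of all layers. Let $L_j$ be the block matrix that maps layer $i-1$ to layer $i$ by $V_i$, for $1\leqslant i\leqslant j$, and is otherwise zero. It is a nilpotent contraction. The gate $G_j\cdots G_1$ acts on scaled positions by $(I-L_j)^{-1}$, which has norm at most $\ell+1$.

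Place $x$ in layer $0$ and $y$ in layer $\ell$. At each moment of \eqref{eq:commutator} there are $j\in\{0,\dots,\ell\}$ and $b,b'\in\{0,1\}$ such that the positions and the momenta are distributed as
\[
q=(I-L_j)^{-1}(\xi+b\sqrt\tau x),\qquad
p=(I-L_j)^T\big(\zeta-b'\sqrt\tau(I-L_\ell^T)^{-1}y\big),
\]
with the unscaled labels reduced modulo $N$.

Let $\kappa$ be a large constant times $\sqrt{\log(n/\epsilon)}$. Condition on all coordinates of $\xi$ having absolute value at most $\kappa$. Then $q=\Gamma(\xi/\kappa,x)$ is a linear image of independent symmetric variables in $[-1,1]$, and
\[
\|\Gamma\|_F^2\leqslant(\ell+1)^2\big(\kappa^2(\ell+1)M+\tau n\big).
\]
Let $\rho_i$ be $1$ plus $\kappa$ times the norm of row $i$ of $\Gamma$. By Hoeffding's inequality, coordinate $i$ of $q$ exceeds $\rho_i$ in absolute value with probability at most $2e^{-\kappa^2/2}$. The same argument gives bounds $\rho_i'$ for the momenta. These bounds depend on the moment but not on $x$, $y$, or $E$, and
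\begin{equation}\label{eq:rho}
\|\rho\|^2+\|\rho'\|^2=O\big(\kappa^4\ell^3(M+\tau n)\big).
\end{equation}
Taking $E$ large makes $\kappa$ and all $\rho_i,\rho_i'$ less than $2^{E-2}$. Thus no reduction modulo $N$ occurs when the bounds hold.

The phase \eqref{eq:shear} involves positions and momenta of different registers. A union bound over the two marginals shows that all of its variables obey their bounds, except with probability $O(\ell Me^{-\kappa^2/2})$.

\emph{The actual circuit.}
An integer of absolute value less than $2^r$ is a linear function of its $r+1$ lowest bits in two's complement, with coefficients $1,2,\dots,2^{r-1},-2^r$. Hence a scaled variable bounded by $\rho_i\geqslant1$ equals a linear function of its bits, of total absolute weight at most $4\rho_i$. Substitute these functions into \eqref{eq:shear}. On the ideal state, this changes the result by $O(\sqrt{\ell M}e^{-\kappa^2/4})\leqslant\epsilon/(16\ell)$.

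The new phase is a quadratic polynomial in at most $2M\log_2N$ bits, with $m\leqslant Ms\log_2^2N$ terms. To bound its weight, let $V$ be a contraction with at most $s$ nonzero entries per row. Its columns have norm at most $1$, so Cauchy--Schwarz gives
\[
\sum_i\Big(\sum_k|V_{ik}|\rho_k\Big)^2\leqslant s\sum_{i,k}V_{ik}^2\rho_k^2\leqslant s\|\rho\|^2.
\]
By \eqref{eq:rho}, the total weight is therefore
\[
\lambda\leqslant32\pi\sqrt s\,\|\rho\|\,\|\rho'\|=\Ot\big(\ell^3\sqrt s\,(M+\tau n)\big).
\]
Apply Theorem~\ref{thm:weak} with exponent $\delta/6$ and error $\epsilon/(16\ell)$. We have $\log N=\Ot(\ell)$, $\sqrt m=\Ot(\ell M)$, and $m=\Ot(n^6)$. This gives the stated $T$-count.

Allow total error $\epsilon/2$ for the remaining gates. The resulting random circuit has root mean square error at most $\epsilon$ on the uniform superposition of $x$ and $y$. So one of the circuits in its support has error at most $\epsilon$ on that state.
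\end{proof}

\subsection{Phase oracle, encoder, and marker}

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that the following holds. For every real polynomial $h$ of degree at most two in $n$ bits and every $0<\epsilon<1/2$, some Clifford$+T$ circuit implements $e^{ih}$ with error $\epsilon$ on every input state, and has $T$-count at most
\[
Cn^{2-c}\log^C(1/\epsilon).
\]
Its total numbers of gates and qubits are polynomial in $n$ and $\log(1/\epsilon)$.
\end{theorem}

\begin{proof}
We may assume that $n$ is large.

\emph{Uniform inputs.}
We first implement $\exp(2\pi iy^T\Theta x)$ on average, for an arbitrary real $n\times n$ matrix $\Theta$ and $x,y\in\{\pm1\}^n$. Only the entries of $\Theta$ modulo $1$ matter. Replace an entry with fractional part $\theta$ by $\theta-1$ with probability $\theta$, and by $\theta$ otherwise, independently for all entries. An $n\times n$ matrix with independent centered entries in $[-1,1]$ has norm $O(\sqrt n)$ with positive probability \cite[Theorem~4.4.5]{vershynin}. So we may assume that $\|\Theta\|\leqslant\tau_0$, where $\tau_0=O(\sqrt n)$ is a power of $4$.

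Let $C_0$ be the constant of Theorem~\ref{thm:factor} for the exponent $1/(4a)$, where $a$ comes from Lemma~\ref{lem:chain}. Put $s=\lceil n^{1-1/(2C_0)}\rceil$. The factorizations then satisfy
\[
M=O(n^{3/2}),\qquad\ell^a=O(n^{1/(8C_0)}),\qquad\sqrt{2s}=O(n^{1/2-1/(4C_0)}).
\]
Apply the factorization to $\Theta/\tau_0$, then to four times the residual, and so on. After $J=O(\log(n/\epsilon))$ steps we have
\[
\Big\|\Theta-\sum_{j<J}4^{-j}\tau_0A_j\Big\|\leqslant\frac{\epsilon}{4\pi n},
\]
where each $A_j$ is exactly the corner of a product as in Theorem~\ref{thm:factor}. Dropping the residual causes error at most $\epsilon/2$. Implement each summand by Lemma~\ref{lem:chain}, with $\delta=1/(16C_0)$ and error $\epsilon/(2J)$. The total $T$-count is
\begin{equation}\label{eq:cost}
\Ot\big(n^{1/(16C_0)}\cdot n^{1/(8C_0)}\cdot n^{1/2-1/(4C_0)}\cdot n^{3/2}\big)=\Ot\big(n^{2-1/(16C_0)}\big).
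\end{equation}
The same bound holds for uniform $x,y\in\{0,1\}^n$, since the change of variables only rescales $\Theta$ and adds $O(n)$ one-bit phases.

\emph{Arbitrary inputs.}
Apart from a constant, which costs one rotation, $h(x)=2\pi x^T\Theta x$ for some real $\Theta$. Round its entries to multiples of $2^{-d}$, with $d=O(\log(n/\epsilon))$, at the cost of error $\epsilon/2$. Prepare $r,r'\in\Z_{2^d}^n$ in uniform superposition, and compute $z=x+r$ and $z'=x+r'$ modulo $2^d$ into new registers. Then
\[
x^T\Theta x\equiv(z-r)^T\Theta(z'-r')\pmod1.
\]
Expand the four vectors in binary. The right side becomes a sum of $4d^2$ bilinear forms $\pm2^{i+j}v^T\Theta v'$. Here $v\in\{0,1\}^n$ is the vector of $i$-th bits of $z$ or of $r$, and $v'$ is the vector of $j$-th bits of $z'$ or of $r'$.

For every fixed $x$, each pair $(v,v')$ is uniformly distributed. The circuit from the first part only reads $v$ and $v'$. Its error here therefore equals its error on average, whatever the state of $x$. Apply these $4d^2$ circuits, each with error $\epsilon/(16d^2)$, and then uncompute $z,z',r,r'$.

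The cost is still \eqref{eq:cost}. Taking $c=1/(20C_0)$ absorbs the powers of $\log n$. All registers and all matrices over $\F_2$ used above have size polynomial in $n$ and $\log(1/\epsilon)$, which proves the last assertion.
\end{proof}

\begin{corollary}\label{cor:encoder}
Let $c$ be as in Theorem~\ref{thm:main}. Clifford$+T$ circuits of error $\epsilon$ achieve the following.
\begin{enumerate}
\item For every integer-valued quadratic $f$ in $n$ bits, the encoder $U_{f,d}$ has $T$-count $\Ot(dn^{2-c}+d^2)$. So does the marker for any integer threshold $y$ and any phase, provided that $y-f$ takes values in $[-2^{d-1},2^{d-1})$.
\item For every fixed $A\in\Z^{n\times n}$, the map $\ket x\ket z\mapsto\ket x\ket{z+Ax}$ on $x,z\in\Z_{2^d}^n$ has $T$-count $\Ot(d^2n^{2-c})$.
\end{enumerate}
\end{corollary}

\begin{proof}
In the Fourier basis of the value register, $U_{f,d}$ is the phase $\exp(2\pi ipf(x)/2^d)$, where $p$ is the Fourier label \cite{draper}. For each bit $p_j$ of $p$ we have
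\[
p_jf(x)=f(p_jx)-f(0)+p_jf(0),
\]
and $p_jx$ is computed with $n$ Toffoli gates. So $d$ uses of Theorem~\ref{thm:main} and $O(d^2)$ rotations suffice. For the marker, encode $y-f(x)$, apply the phase to the sign bit, and uncompute, as in \cite{nagy}.

For (2), Fourier transform each coordinate of $z$. The map becomes the phase $\exp(2\pi ip^TAx/2^d)$, which is a product of $d^2$ quadratic phases on $2n$ bits each.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} asserts the existence of circuits. Their construction uses random choices, spectral decompositions, and the algorithm of \cite{bss}, all on objects of polynomial size. We have not analyzed the bit complexity of this classical compilation.
\end{remark}

\section{Comparison to previous oracle designs}
\label{sec:compare}

The encoders of \cite{gilliam,nagy} use $\Theta(md)$ rotations for a generic problem with $m$ terms. The Sherrington--Kirkpatrick phase oracle of \cite{sanders} uses about $2n^2$ Toffoli gates. For dense problems with $d$ and $\log(1/\epsilon)$ of size $n^{o(1)}$, Theorem~\ref{thm:main} and Corollary~\ref{cor:encoder} improve on these by a power of $n$. The markers allow an arbitrary phase, so they can be used in the fixed-point search of \cite{nagy,ylc}. Unlike circuits built from adders, ours have a nonzero error even for integer problems, and they use many more ancillas. They also give no improvement for instances with fewer than $n^{2-c}$ terms.

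General synthesis does not help here. An arbitrary diagonal unitary on $n$ qubits has $T$-count of order $2^{n/2}$ \cite{gkw}. The recent bounds for arbitrary unitaries \cite{liu,optimal}, which also work by subdividing a matrix into blocks, are exponential in $n$ as well.

For weak couplings, the standard alternatives are Hamiltonian simulation with table lookups \cite{gslw,lks}, which costs $\Ot((1+\lambda)(n+\sqrt m))$ $T$ gates, and random compilation \cite{campbell}, which needs on the order of $\lambda^2$ rotations at constant error. Theorem~\ref{thm:weak} replaces the product in the first bound by a sum, up to the factor $m^\delta$ and the use of classical randomness. For both tasks in Corollary~\ref{cor:weak}, these alternatives are at least quadratic in $n$ on generic dense instances.

\section{Conclusion}

We showed that the non-Clifford cost of a QUBO oracle can be polynomially smaller than the number of coefficients of a dense problem, with no assumption on those coefficients. The optimal exponent remains open. Our $c$ is small because the width in Theorem~\ref{thm:factor} grows as a very large power of $n/s$, and we know of no superlinear lower bound at constant error. It is also open whether the saving can be achieved without error, or by a classical circuit with $O(n^{2-c})$ AND gates and free XOR gates.

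\end{document}
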